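\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{\bf Linear Convergence of a Single-Loop Lagrangian Method from Arbitrary Multipliers on Degenerate Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a single-loop first-order Lagrangian method with fixed parameters for nonconvex problems with analytic equality constraints over a polytope. We consider solutions at which one Lagrange multiplier satisfies the second-order sufficient condition, and we require no constraint qualification or strict complementarity there. For any initial multiplier and any large enough penalty, we prove that: (i) runs started near such a solution have bounded dual iterates and converge linearly; (ii) convergence to KKT points is global if all other approximately stationary points are feasible and regular; (iii) near an interior solution, almost every run avoids the critical multipliers that are known to attract Newton-type methods.
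\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:op}
\min_{x\in\R^n}\ f(x)\quad\text{s.\,t.}\quad c(x)=0,\quad x\in X,
\end{equation}
where $f$ is real valued, $c$ takes values in $\R^m$, and neither need be convex. Our standing assumptions are:
\begin{enumerate}[label=A\arabic*.]
\setlength\itemsep{0pt}
\item $X$ is a nonempty bounded polyhedron.
\item $f$ and $c$ are real analytic on an open set containing $X$.
\end{enumerate}
Inequality constraints can be included through slack variables. Let
\[
L(x,\lambda)=f(x)+\ip{\lambda}{c(x)},\qquad \res(x,\lambda)=\dist\big(0,\nabla_xL(x,\lambda)+\N_X(x)\big).
\]
A \emph{KKT pair} satisfies $x\in X$, $c(x)=0$ and $\res(x,\lambda)=0$. A KKT pair $(x^*,\lambda^*)$ satisfies the \emph{second-order sufficient condition} (SOSC) if
\begin{equation}\label{eq:sosc}
\ip{\nabla^2_{xx}L(x^*,\lambda^*)d}{d}>0\quad\text{for all }d\in\mathcal T_X(x^*)\setminus\{0\}\text{ with }\nabla c(x^*)^\top d=0,\ \ip{\nabla f(x^*)}{d}=0.
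\end{equation}
We write $\mathcal S$ for the set of points that have at least one such multiplier. At a point of $\mathcal S$ every constraint qualification (CQ) may fail, the multiplier set may be unbounded, and many multipliers may violate \eqref{eq:sosc}.

Kim \cite{kim} proposed a method for degenerate problems of this kind. It takes one projected gradient step per iteration and keeps its penalty fixed. He states that its dual iterates are bounded and that its limit points are KKT pairs whenever multipliers exist; a similar statement appears in \cite{kchb}. The KKT conclusion of \cite{kim} is incorrect (Example~\ref{ex:kim}). Moreover, existence of multipliers is too weak a hypothesis for any rule that keeps the multipliers bounded (Example~\ref{ex:nogo}). The underlying question remains: \emph{can so simple a method solve degenerate problems without prior knowledge of a good multiplier?}

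Global results for fixed penalties rest on regularity of the constraints. Liu, Deng, Wang and Wen \cite{ldww} assume a uniform linear independence CQ (LICQ) and solve a linear system at each step. Zhu and Li \cite{zl} use local regularity conditions and prox-linear subproblems. The single-loop method of \cite{ldhc} treats composite problems and attains its rate with a dual regularization tied to the target accuracy. Other analyses assume that the dual iterates are bounded \cite{bst}. For safeguarded augmented Lagrangian (AL) methods, whose penalty may diverge, the error bound is the weakest CQ that guarantees bounded multipliers; see \cite{kk} and the work of Andreani et al.\ discussed there.

Without a CQ, the closest results are those of Fern\'andez and Solodov \cite{fs} and of Izmailov, Kurennoy and Solodov \cite{iks}. They prove linear convergence of the method of multipliers. They require inner solves and an initial multiplier \emph{close to} one that satisfies the SOSC or is noncritical. Augmented duality \cite{rock} can dispense with a good initial multiplier, but it relies on global minimization of the AL.

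A known obstacle lies behind the requirement on the initial multiplier. For $x^*$ in the interior of $X$, a multiplier $\lambda$ is \emph{critical} if $\nabla^2_{xx}L(x^*,\lambda)$ is singular as a quadratic form on $\ker\nabla c(x^*)^\top$. Near a critical multiplier the KKT residual does not give a linear bound on the distance to the solution set, so the usual proofs of a rate break down. Such multipliers attract Newton-type methods, including stabilized ones, and slow them down \cite{is11,is15,iu}.

\medskip
\noindent\textbf{Our Contributions.} We keep the iteration of \cite{kim} and replace its summable dual step size by a suitable constant.
\begin{itemize}
\setlength\itemsep{0pt}
\item Near any $x^*\in\mathcal S$, the method converges linearly from an arbitrary initial multiplier once the fixed penalty is large enough (Theorem~\ref{thm:local}). No CQ or strict complementarity is needed. The rate is linear for every such run, even if its limit is a critical multiplier.
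\item Suppose that the constraint violation has no infeasible stationary point, and that each approximate KKT point either lies in $\mathcal S$ or satisfies the LICQ. Then, from any starting point, the dual iterates are bounded and all limit points are KKT pairs (Theorem~\ref{thm:global}).
\item At an interior point of $\mathcal S$, the limiting multiplier itself satisfies the SOSC for almost every nearby start (Theorem~\ref{thm:generic}). The method therefore finds the kind of multiplier that local theory assumes to be given.
\end{itemize}
To our knowledge, none of these properties was known for a single-loop method without a CQ. The proofs rest on two estimates. One is an inequality of weak Minty type that holds far from $\lambda^*$ (Lemma~\ref{lem:minty}). The other is an approximate conservation law that replaces the missing error bound (Lemma~\ref{lem:conserve}).

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:plag} derives two properties of the Lagrangian near $\mathcal S$. Section~\ref{sec:alg} states the method, and Section~\ref{sec:conv} proves the three theorems. Section~\ref{sec:ex} gives applications and counterexamples.

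\medskip
\noindent\textbf{Notation.} Norms are Euclidean, $\nabla c(x)\in\R^{n\times m}$, and $\Pj$ denotes projection. The tangent and normal cones are $\mathcal T_X$ and $\N_X$. Let $F(x)$ be the subspace parallel to the smallest face of $X$ containing $x$. There are finitely many such subspaces. For $a\in X$ and all $x\in X$ close enough to $a$,
\begin{equation}\label{eq:face}
x-a\in F(x),\qquad F(x)\perp\N_X(x),\qquad \N_X(x)\subseteq\N_X(a).
\end{equation}
For a linear map $B$ with pseudoinverse $B^+$, the identity $B=BB^+B$ gives
\begin{equation}\label{eq:pinv}
|\ip{w}{Bd}|\le\|B^+\|\,\|B^\top w\|\,\|Bd\|.
\end{equation}
We use Hoffman's lemma \cite{hoff}: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. The letter $C$ denotes positive constants that may change from line to line. They \emph{never depend on the penalty $\rho$, the iteration or the run}. The phrase ``for large $\rho$'' refers to a threshold of the same kind.

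\section{The Proximal-Perturbed Lagrangian near a Degenerate Solution}\label{sec:plag}

The Proximal-Perturbed Lagrangian of \cite{kim} is
\[
f(x)+\ip{\lambda}{c(x)-z}+\ip{\mu}{z}+\frac\alpha2\|z\|^2-\frac\beta2\|\lambda-\mu\|^2 .
\]
Put $\rho=\alpha/(1+\alpha\beta)$. Minimizing in $z$ and then maximizing in $\lambda$ gives $z=(\lambda-\mu)/\alpha$ and $\lambda=\mu+\rho c(x)$. The resulting value is the classical AL
\[
L_\rho(x,\mu)=L(x,\mu)+\frac\rho2\|c(x)\|^2,\qquad \nabla_xL_\rho(x,\mu)=\nabla_xL(x,\mu+\rho c(x)).
\]
We therefore drop $z$ and regard $\rho$ as the parameter.

Fix $x^*\in\mathcal S$ and a multiplier $\lambda^*$ satisfying \eqref{eq:sosc}. Let $\Lambda$ be the polyhedron of all multipliers at $x^*$. Normalize $f(x^*)=0$, and write $h=x-x^*$ and $J=\nabla c(x^*)^\top$.

Inequality \eqref{eq:minty} below resembles the weak Minty condition, which is imposed as an assumption in \cite{ddj}. Here it follows from the SOSC, and $\lambda$ need not be near $\lambda^*$.

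\begin{lemma}\label{lem:minty}
There are $\varepsilon_0,\sigma>0$ such that the following hold for $x\in X$ with $\|h\|\le\varepsilon_0$. For large $\rho$ and all $\mu$,
\begin{equation}\label{eq:growth}
L_\rho(x,\mu)\ge2\sigma\|h\|^2+\frac\rho8\|c(x)\|^2-\frac1\rho\|\mu-\lambda^*\|^2 .
\end{equation}
For all $\lambda$ with $(1+\|\lambda\|)\|h\|\le\varepsilon_0$,
\begin{equation}\label{eq:minty}
\ip{\lambda-\lambda^*}{c(x)}+\sigma\|h\|^2\le C\big(\res(x,\lambda)^2+(1+\|\lambda\|)^2\|c(x)\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $\varepsilon_0$ so small that \eqref{eq:face} holds with $a=x^*$. Let $v^*=\nabla_xL(x^*,\lambda^*)$, so that $\ip{v^*}{h}\ge0$. By \eqref{eq:sosc} and compactness of the unit sphere, there are $b,\sigma>0$ with
\[
\tfrac12\ip{\nabla_{xx}^2L(x^*,\lambda^*)d}{d}+b\big(\|Jd\|^2+\ip{v^*}{d}^2\big)\ge3\sigma\|d\|^2\qquad(d\in\mathcal T_X(x^*)).
\]
Since $\|c(x)-Jh\|\le C\|h\|^2$, Taylor's formula gives, for small $\varepsilon_0$,
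\begin{equation}\label{eq:g1}
L(x,\lambda^*)\ge\tfrac12\ip{v^*}{h}+2\sigma\|h\|^2-2b\|c(x)\|^2 .
\end{equation}
Together with $\ip{\mu-\lambda^*}{c}\ge-\|\mu-\lambda^*\|^2/\rho-\rho\|c\|^2/4$, this proves \eqref{eq:growth} for $\rho\ge16b$.

Now let $s=\res(x,\lambda)$, $M=1+\|\lambda\|$ and $F=F(x)$. By \eqref{eq:face}, $h\in F$ and $\|\Pj_F\nabla_xL(x,\lambda)\|\le s$. The trapezoidal rule on the segment $[x^*,x]$ yields
\[
L(x,\lambda)\le\tfrac12s\|h\|+\tfrac12\ip{\nabla_xL(x^*,\lambda)}{h}+CM\|h\|^3 .
\]
Define $B:F\to\R^{1+m}$ by $Bd=(\ip{v^*}{d},Jd)$, and let $w=(1,\lambda-\lambda^*)$. Then $B^\top w=\Pj_F\nabla_xL(x^*,\lambda)$ has norm at most $s+CM\|h\|$. Also, $\|Bh\|$ is bounded both by $C\|h\|$ and by $\ip{v^*}{h}+\|c(x)\|+C\|h\|^2$. Only finitely many maps $B$ occur, so \eqref{eq:pinv} gives
\[
L(x,\lambda)\le C\big(s+M\|c(x)\|\big)\|h\|+CM\|h\|\big(\ip{v^*}{h}+\|h\|^2\big).
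\]
Shrink $\varepsilon_0$ so that the factor $CM\|h\|$ is at most $\min\{1/2,\sigma/2\}$. Subtracting \eqref{eq:g1} and applying Young's inequality proves \eqref{eq:minty}.
\end{proof}

The second property is a gradient inequality on a neighborhood that does not shrink as $\rho$ grows. From now on,
\[
R=\rho^{1/16}.
\]

\begin{lemma}\label{lem:pl}
There is $\varepsilon_1\in(0,\varepsilon_0]$ such that, for large $\rho$, the inequality
\[
L_\rho(x,\mu)\le C\res(x,\mu+\rho c(x))^2
\]
holds whenever $x\in X$, $\|h\|\le\varepsilon_1$, $\|\mu\|\le R$ and $\rho^{-4/5}\le L_\rho(x,\mu)\le1$.
\end{lemma}

\begin{proof}
By A1 and A2, all sets and functions involved are globally subanalytic. We use two standard facts about this class \cite{vdm}. First, every globally subanalytic family of nonempty sets has a globally subanalytic selection. Second, a globally subanalytic function $\varphi$ of $t>0$ has a convergent Puiseux expansion at $0$. Thus it either vanishes for small $t$, or satisfies $\varphi(t)\sim at^b$ and $t\varphi'(t)=(b+o(1))\varphi(t)$ for some $a\ne0$ and $b$.

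Suppose the lemma is false. Then for each $u>0$ there is $(x,\mu,\rho)$ with $\|h\|\le u$, $\rho\ge1/u$ and $\|\mu\|\le R$, such that $E=L_\rho(x,\mu)$ lies in $[\rho^{-4/5},1]$ and $s=\res(x,\mu+\rho c(x))$ satisfies $s^2\le uE$. Take a globally subanalytic selection and reparametrize it by $t=1/\rho\downarrow0$. Then $x(t)\to x^*$ and $s=o(\sqrt E)$.

Since $\|\mu-\lambda^*\|^2/\rho=O(t^{7/8})=o(E)$, inequality \eqref{eq:growth} gives $\|h\|^2+\rho\|c\|^2=O(E)$. Hence
\[
s\|h\|=o(E),\qquad\|\mu\|\|c\|=O(t^{7/16}\sqrt E)=o(E).
\]
The curve lies in $X$, so $x'(t)\perp\N_X(x(t))$. Moreover $t\|x'\|=O(\|h\|)$ and $t\|\mu'\|=O(\|\mu\|)$. The chain rule now gives
\[
tE'+\frac\rho2\|c\|^2=\ip{\nabla_xL_\rho(x,\mu)}{tx'}+\ip{t\mu'}{c}=o(E).
\]
Write $E\sim at^b$, where $a>0$ and $b\ge0$ because $0<E\le1$. The last display forces $b=0$ and $\rho\|c\|^2\to0$. Then $E=f(x)+\ip{\mu}{c}+\frac\rho2\|c\|^2\to0$, which contradicts $E\to a$.
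\end{proof}

\section{Algorithm}\label{sec:alg}

Fix $\kappa\ge1$ such that $\kappa-1$ is a Lipschitz constant of $x\mapsto\nabla c(x)c(x)$ on $X$. The constants $C$ may depend on $\kappa$.

\begin{algorithm}[H]
\caption{P-Lagrangian method with a constant dual step size}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\rho\ge1$, $\ \tau=1/(\kappa\rho)$, $\ \gamma=\rho^{7/8}$, $\ \delta=\tau\gamma/\rho$.
\STATE \textbf{Initialization:} $x_0\in X$, $\ \mu_0\in\R^m$, $\ \lambda_0=\mu_0+\rho c(x_0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE $x_{k+1}=\Pj_X[x_k-\tau\nabla_xL(x_k,\lambda_k)]$.
\STATE $\mu_{k+1}=\mu_k+\delta\omega_k(\lambda_k-\mu_k)$, where $\omega_k=1/(1+\|\lambda_k-\mu_k\|^2)$.
\STATE $\lambda_{k+1}=\mu_{k+1}+\rho c(x_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $c_k=c(x_k)$, the dual step satisfies
\begin{equation}\label{eq:speed}
\mu_{k+1}-\mu_k=\tau\gamma\omega_kc_k,\qquad\|\mu_{k+1}-\mu_k\|\le\frac\delta2=\frac\tau2\rho^{-1/8}.
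\end{equation}

\begin{remark}
The updates, including the normalization $\omega_k$, are Kim's. The difference lies in the parameters: he uses $\delta_k=r^k\delta_0$ with $r<1$ in place of $\delta$. Without $\omega_k$, the method is a discretization of the gradient method of Arrow and Solow \cite{as}.
\end{remark}

\begin{remark}
The exponents are not optimized. The relation $\gamma\ll\rho$ provides stability. The relation $\gamma\gg1$ carries the dual iterates past critical multipliers, and Example~\ref{ex:slow} shows that a lower bound on $\gamma$ is necessary.
\end{remark}

We will use the quantities
\[
p_k=\gamma\omega_k\|c_k\|^2\le\frac1\rho,\qquad E_k=L_\rho(x_k,\mu_k)+3\tau p_k,
\]
and, for $k\ge1$,
\[
g_k=\frac{x_{k-1}-x_k}{\tau},\qquad s_k=\big(\|g_k\|^2+\|\mu_k-\mu_{k-1}\|^2\big)^{1/2}.
\]
Note that $L_\rho(x_k,\mu_{k+1})=L_\rho(x_k,\mu_k)+\tau p_k\le E_k$. The projection step means that
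\begin{equation}\label{eq:opt}
g_k\in\nabla_xL(x_{k-1},\lambda_{k-1})+\N_X(x_k).
\end{equation}

\begin{lemma}\label{lem:descent}
For large $\rho$ and every $k\ge1$ with $\|\mu_{k-1}\|\le\sqrt\rho$,
\begin{equation}\label{eq:descent}
E_k\le E_{k-1}-\frac\tau4s_k^2+3\tau p_k,\qquad\res(x_k,\lambda_k)+\|\lambda_k-\lambda_{k-1}\|\le Cs_k .
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $L_\rho(\cdot,\mu_{k-1})$ is Lipschitz on $X$ with constant $C\sqrt\rho+(\kappa-1)\rho\le1/\tau$. The primal step therefore lowers this function by at least $\frac\tau2\|g_k\|^2$. Replacing $\mu_{k-1}$ by $\mu_k$ then adds
\[
\tau\gamma\omega_{k-1}\ip{c_{k-1}}{c_k}\le2\tau p_{k-1}+\tau\gamma\|c_k-c_{k-1}\|^2\le2\tau p_{k-1}+\frac\tau4\|g_k\|^2 .
\]
Since $\|\mu_k-\mu_{k-1}\|^2\le\tau^2\gamma p_{k-1}\le p_{k-1}$, the first inequality follows.

The vectors $\nabla_xL_\rho(x_k,\mu_k)$ and $\nabla_xL_\rho(x_{k-1},\mu_{k-1})$ differ by at most $\|g_k\|+C\|\mu_k-\mu_{k-1}\|$, and $\rho\|c_k-c_{k-1}\|\le C\|g_k\|$. With \eqref{eq:opt}, this gives the second inequality.
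\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We first prove convergence near $x^*\in\mathcal S$ and then establish the rate. The global theorem and the description of the dual limit come last. Write $h_k=x_k-x^*$.

\begin{lemma}\label{lem:capture}
There are $\varepsilon_2>0$ and $K\ge1$, independent of $\rho$, with the following property. Let $\rho$ be large and
\begin{equation}\label{eq:start}
\|x_0-x^*\|\le\varepsilon_2,\qquad\rho\|c(x_0)\|^2\le\varepsilon_2,\qquad\|\mu_0\|\le\tfrac12\rho^{1/16}.
\end{equation}
Then $\|h_k\|\le\varepsilon_0$ and $\|\mu_k-\lambda^*\|\le2R$ for all $k$. Moreover $\sum_k(s_k^2+\|h_k\|^2)<\infty$, and $\mu_k$ converges to some $\bar\lambda\in\Lambda$. For all large $k$,
\begin{equation}\label{eq:V}
V_k\le V_{k-1}-\tau\big(s_k^2+\sigma\omega_k\|h_k\|^2\big),\qquad\text{where } V_k=\frac1{2\gamma}\|\mu_{k+1}-\lambda^*\|^2+KE_k .
\end{equation}
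\end{lemma}

\begin{proof}
\emph{Step 1: approaching $x^*$.} Let $\bar E=\min\{1/2,\sigma\varepsilon_1^2/4\}$. Choose $\varepsilon_2\le\varepsilon_1$ so small that \eqref{eq:start} implies $E_0\le\bar E$ for large $\rho$.

Suppose that $\|h_{k-1}\|\le\varepsilon_1$, $E_{k-1}\le\bar E$ and $\|\mu_{k-1}\|,\|\mu_k\|\le R$. By \eqref{eq:growth}, $\|h_{k-1}\|\le\varepsilon_1/2$ and $\|\lambda_{k-1}\|\le C\sqrt\rho$. The next step has length at most $C/\sqrt\rho$, so $\|h_k\|\le\varepsilon_1$. Also $E_k\le1$ by \eqref{eq:descent}. If $E_k>2\rho^{-4/5}$, then $L_\rho(x_k,\mu_k)\ge E_k/2$, and Lemma~\ref{lem:pl} gives $E_k\le Cs_k^2$. In this case $p_k\le\rho^{-1/5}E_k$, so \eqref{eq:descent} yields $(1+\tau/C)E_k\le E_{k-1}$.

This decrease can last for at most $C\tau^{-1}\log\rho$ steps. By \eqref{eq:speed}, $\mu_k$ moves by at most $1$ in that time, so the assumed bound on $\mu_k$ persists. We reach an index $k_1$ with
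\[
\|h_{k_1}\|\le\varepsilon_1,\qquad E_{k_1}\le2\rho^{-4/5},\qquad\|\mu_{k_1+1}\|\le R .
\]

\emph{Step 2: a Lyapunov function.} For any fixed $K\ge1$ and large $\rho$, we have $V_{k_1}\le R^2/\gamma=\rho^{-3/4}$. Whenever $\|h_k\|\le\varepsilon_0$, inequality \eqref{eq:growth} at $(x_k,\mu_{k+1})$ gives
\begin{equation}\label{eq:Vlow}
V_k\ge\frac1{4\gamma}\|\mu_{k+1}-\lambda^*\|^2+2\sigma\|h_k\|^2+\frac\rho8\|c_k\|^2 .
\end{equation}
Assume inductively that $\|h_{k-1}\|\le\varepsilon_0$ and $V_{k-1}\le\rho^{-3/4}$. Then $\|\mu_k-\lambda^*\|\le2R$, $\|h_{k-1}\|\le C\rho^{-3/8}$ and $\|\lambda_{k-1}\|\le C\rho^{1/8}$. Thus $\|x_k-x_{k-1}\|\le C\rho^{-7/8}$, and so $\|h_k\|\le C\rho^{-3/8}$ and $\|\lambda_k\|\le C\rho^{1/8}$. For large $\rho$, inequality \eqref{eq:minty} applies at $(x_k,\lambda_k)$. Since $\mu_k=\lambda_k-\rho c_k$, it gives
\[
\ip{\mu_k-\lambda^*}{c_k}\le C_1s_k^2-\sigma\|h_k\|^2-\frac\rho2\|c_k\|^2,
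\]
where $C_1$ comes from Lemmas~\ref{lem:minty} and \ref{lem:descent} alone. By \eqref{eq:speed} and \eqref{eq:descent},
\[
\frac{V_k-V_{k-1}}\tau\le\Big(C_1-\frac K4\Big)s_k^2-\sigma\omega_k\|h_k\|^2-\Big(\frac\rho{2\gamma}-\frac\tau2-3K\Big)p_k .
\]
Set $K=4(C_1+1)$. Since $\rho/\gamma=\rho^{1/8}$, we obtain \eqref{eq:V} for large $\rho$, which completes the induction. For fixed $\rho$ the weights $\omega_k$ are bounded away from zero, so the stated sum is finite.

\emph{Step 3: dual convergence.} We have $x_k\to x^*$, $\lambda_k-\mu_k\to0$ and $\res(x_k,\lambda_k)\to0$. Hence all limit points of $\{\mu_k\}$ lie in $\Lambda$.

Let $\lambda'\in\Lambda$ be any multiplier satisfying the SOSC. Lemma~\ref{lem:minty}, with $\lambda'$ in place of $\lambda^*$, applies for all large $k$. It bounds $\|\mu_{k+1}-\lambda'\|^2-\|\mu_k-\lambda'\|^2$ above by a fixed multiple of the summable sequence $s_k^2+\|c_k\|^2$. Therefore $\|\mu_k-\lambda'\|$ converges.

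Any two limit points $\lambda^1,\lambda^2$ thus satisfy $\|\lambda^1-\lambda'\|^2=\|\lambda^2-\lambda'\|^2$. For small $t>0$, both multipliers $\lambda'=\lambda^*+t(\lambda^i-\lambda^*)$, $i=1,2$, satisfy the SOSC. Subtracting the two resulting equations gives $2t\|\lambda^1-\lambda^2\|^2=0$.
\end{proof}

We turn to the rate. The limit $\bar\lambda$ need not satisfy the SOSC, so no error bound is available there. In the next three lemmas, $\rho$ is large and a run satisfying \eqref{eq:start} is fixed. Define
\begin{gather*}
\bar v=\nabla_xL(x^*,\bar\lambda),\qquad H=\nabla^2_{xx}L(x^*,\bar\lambda),\qquad\xi_k=\mu_k-\bar\lambda,\\
\phi_k=\|h_k\|(\|h_k\|+\|\xi_k\|),\qquad e_k=s_k+\|c_k\|+\phi_k,\\
T_k=\sum_{j\ge k}e_j^2,\qquad\nu_k=\sup_{j\ge k}\Big(\|h_j\|^2+\frac1\gamma\|\xi_{j+1}\|^2\Big)^{1/2}.
\end{gather*}
Both $T_k$ and $\nu_k$ are finite and decrease to zero. The second and third derivatives of $L(\cdot,\bar\lambda)$ are bounded by $CR$.

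We now need a second kind of constant. The letter $D$, and the constants in $O(\cdot)$, \emph{may depend on $\rho$ and on the run}, but not on $k$. For example, $\|\xi_k\|\le D\nu_k$ by \eqref{eq:speed}.

\begin{lemma}\label{lem:linearize}
For all large $k$ we have $\ip{\bar v}{h_k}=0$, and there is a vector
\begin{equation}\label{eq:lin}
u_k\in\bar v+Hh_k+J^\top\xi_k+\rho J^\top Jh_k+\N_X(x_k)\quad\text{with}\quad\|u_k\|\le Cs_k+D\phi_k .
\end{equation}
Furthermore,
\begin{gather}
|\ip{Hh_k}{h_k}+2\ip{\xi_k}{Jh_k}|\le De_k^2,\qquad|E_k|\le D(e_k^2+\nu_k^3),\label{eq:quad}\\
\tau\sum_{j>k}\|h_j\|^2\le\frac{CR}{\sqrt\gamma}\,\nu_k .\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
Inclusion \eqref{eq:lin} follows from $\res(x_k,\lambda_k)\le Cs_k$ by Taylor expansion. Projecting it onto $F=F(x_k)$ shows that $\Pj_{F(x_k)}\bar v\to0$. This vector takes finitely many values, so it is eventually zero. As $h_k\in F$, we get $\ip{\bar v}{h_k}=0$.

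The same projection gives $\|\Pj_F(Hh_k+J^\top\xi_k)\|+\|Jh_k\|\le De_k$. Apply \eqref{eq:pinv} to the symmetric operator $(d,\xi)\mapsto(\Pj_F(Hd+J^\top\xi),Jd)$ on $F\times\R^m$, with both vectors equal to $(h_k,\xi_k)$. This proves the first bound in \eqref{eq:quad}. The expansion
\[
E_k=\tfrac12\ip{Hh_k}{h_k}+\ip{\xi_k}{Jh_k}+O(\|h_k\|\phi_k+\|c_k\|^2)
\]
proves the second, and also shows that $|E_k|\le D\nu_k^2$. Finally, $\omega_j\ge1/2$ for large $j$, so summing \eqref{eq:V} gives
\[
\frac{\sigma\tau}2\sum_{j>k}\|h_j\|^2\le V_k-\frac{\|\bar\lambda-\lambda^*\|^2}{2\gamma}\le\frac{2R}\gamma\|\xi_{k+1}\|+D\nu_k^2\le\frac{3R}{\sqrt\gamma}\nu_k
\]
for large $k$.
\end{proof}

The next lemma bounds all future residuals by the current one, up to a cubic term. As in Zhang and Luo \cite{zhl}, we add a dual gap to the AL. Ours belongs to a projection problem on a tangent cone.

\begin{lemma}\label{lem:fast}
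For all large $k$, we have $T_k\le D(e_k^2+\nu_k^3)$.
\end{lemma}

\begin{proof}
The cone $\mathcal K=\mathcal T_X(x^*)\cap\bar v^\perp$ is one of the finitely many faces of $\mathcal T_X(x^*)$. Define
\[
G(w)=\max_{y\in\mathcal K}\Big\{\ip wy-\frac12\|y\|^2-\frac\rho2\|Jy\|^2\Big\}-\max_{y\in\mathcal K,\ Jy=0}\Big\{\ip wy-\frac12\|y\|^2\Big\}\ge0,
\]
and call the two maximizers $y(w)$ and $y^0(w)$. They are the $1$-Lipschitz gradients of the two convex terms. Thus $\nabla G=y-y^0$, $J\nabla G=Jy$, and
\begin{equation}\label{eq:Gsmooth}
|G(w+d)-G(w)-\ip{\nabla G(w)}d|\le\tfrac12\|d\|^2 .
\end{equation}

On $Z=\{w:J\Pj_{\mathcal K}w=0\}$ we have $y=y^0=\Pj_{\mathcal K}$, so $G$ and $\nabla G$ vanish there. The space $\R^n$ is a finite union of polyhedral cones on each of which $\Pj_{\mathcal K}$ is linear. Hoffman's lemma on each cone gives $\dist(w,Z)\le C\|J\Pj_{\mathcal K}w\|$. For $w'=w-\rho J^\top Jy(w)$ we have $y(w)=\Pj_{\mathcal K}w'$ and $y^0(w)=y^0(w')$. It follows that
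\begin{equation}\label{eq:Gbounds}
\|\nabla G(w)\|\le2\dist(w',Z)\le C\|Jy(w)\|,\qquad G(w)\le\tfrac12\dist(w,Z)^2\le D\|Jy(w)\|^2 .
\end{equation}

Let $w_k=(I-H)h_k-J^\top\xi_k$ and $y_k=y(w_k)$. By \eqref{eq:face} and Lemma~\ref{lem:linearize}, $h_k\in\mathcal K$ and $\bar v+\N_X(x_k)\subseteq\N_{\mathcal K}(h_k)$. So \eqref{eq:lin} implies $h_k=y(w_k+u_k)$. Monotonicity of $\N_{\mathcal K}$ gives
\[
\|h_k-y_k\|^2+\rho\|J(h_k-y_k)\|^2\le\ip{u_k}{h_k-y_k}.
\]
Hence $\rho\|J(h_k-y_k)\|^2\le\|u_k\|^2/4$, and
\[
b_k:=\|Jy_k-c_k\|\le Cs_k/\sqrt\rho+D\phi_k .
\]

Put $G_k=G((I-H)h_k-J^\top\xi_{k+1})$. Then
\[
G_k=G(w_k-\tau\gamma\omega_kJ^\top c_k),\qquad G_{k-1}=G(w_k+\tau(I-H)g_k).
\]
Expand both at $w_k$ using \eqref{eq:Gsmooth} and \eqref{eq:Gbounds}. This gives $G_k\le De_k^2$ and
\[
\frac{G_k-G_{k-1}}\tau\le-\gamma\omega_k\ip{Jy_k}{c_k}+CRs_k\|Jy_k\|+C\tau\gamma p_k+C\tau R^2s_k^2 .
\]
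The first term on the right is at most $-\frac34p_k+\gamma b_k^2$. Since $\omega_k\ge1/2$, the second is at most $\frac18p_k+\gamma b_k^2+CR^2s_k^2/\gamma$. Therefore, for large $\rho$,
\[
\frac{G_k-G_{k-1}}\tau\le-\frac12p_k+C\Big(\frac\gamma\rho+\frac{R^2}\gamma\Big)s_k^2+D\phi_k^2\le-\frac12p_k+\frac1{64}s_k^2+D\phi_k^2 .
\]
Combining this with \eqref{eq:descent} yields
\[
\tau\big(\tfrac18s_k^2+p_k\big)\le(E_{k-1}+8G_{k-1})-(E_k+8G_k)+D\phi_k^2 .
\]
Sum over the indices $j>k$, and note that $E_j+8G_j\to0$. By \eqref{eq:tail},
\[
\sum_{j>k}\phi_j^2\le D\nu_k^2\sum_{j>k}\|h_j\|^2\le D\nu_k^3.
\]
The claim now follows from \eqref{eq:quad} and $G_k\le De_k^2$.
\end{proof}

It remains to control $\nu_k$. For motivation, let $f$ and $c$ be homogeneous quadratics and consider the flow $\dot x=-\nabla_xL(x,\mu)$, $\dot\mu=\gamma c(x)$. Euler's identity gives
\[
\frac d{dt}\Big(\frac12\|x\|^2+\frac1\gamma\|\mu-\bar\lambda\|^2\Big)=-\ip{Hx}x .
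\]
Slow motion along $\ker H$ thus circles around $(0,\bar\lambda)$ and does not approach it. The next lemma is a rigorous version for the general problem. It shows that the distance to the limit is bounded by the \emph{future} residuals, although the current residual may fail to bound it.

\begin{lemma}\label{lem:conserve}
For all large $k$, we have $\nu_k^2\le DT_k$.
\end{lemma}

\begin{proof}
Let $q_k=c_k-Jh_k$ and $\pi_k=\Pj_\Lambda\mu_k-\bar\lambda$. Then $\|q_k\|\le C\|h_k\|^2\le Ce_k$. For large $k$ we have $\|\lambda_k\|\le CR$, so Hoffman's lemma and \eqref{eq:face} give
\begin{equation}\label{eq:dist}
\|\xi_k-\pi_k\|=\dist(\mu_k,\Lambda)\le\rho\|c_k\|+C\res(x^*,\lambda_k)\le CR\|h_k\|+De_k .
\end{equation}
Because $\Pj_\Lambda\mu_k$ is a multiplier and $\ip{\bar v}{h_k}=0$, we have $\ip{\pi_k}{Jh_k}=\ip{\nabla_xL(x^*,\Pj_\Lambda\mu_k)}{h_k}\ge0$. Consequently,
\begin{equation}\label{eq:sign}
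\ip{\xi_k}{q_k}\le\ip{\pi_k}{c_k}+CR\|h_k\|^3+De_k^2 .
\end{equation}

By \eqref{eq:opt} and \eqref{eq:face}, $\ip{g_k}{h_k}=\ip{\nabla_xL(x_{k-1},\lambda_{k-1})}{h_k}$. We have $\|\lambda_{k-1}-\mu_k\|\le De_k$ by \eqref{eq:descent}, and hence
\[
\nabla_xL(x_{k-1},\lambda_{k-1})=\nabla_xL(x_k,\lambda_{k-1})+\tau Hg_k+O\big(s_k(\|h_k\|+\|\xi_k\|+e_k)\big).
\]
The inner product of the remainder with $h_k$ is $O(e_k^2)$. Replacing $\lambda_{k-1}$ by $\mu_k$ in $\ip{\nabla_xL(x_k,\lambda_{k-1})}{h_k}$ also costs $O(e_k^2)$, since $\|\nabla c(x_k)^\top h_k\|\le Ce_k$. Moreover, $\nabla c(x_k)^\top h_k$ differs from $Jh_k+2q_k$ by at most $C\|h_k\|^3$. Using Taylor's formula, then \eqref{eq:quad}, and then \eqref{eq:sign}, we obtain
\begin{align}
\ip{(I-\tau H)g_k}{h_k}&\le\ip{Hh_k}{h_k}+\ip{\xi_k}{Jh_k+2q_k}+CR\|h_k\|^3+De_k^2\notag\\
&\le3\ip{\xi_k}{q_k}-\ip{\xi_k}{c_k}+CR\|h_k\|^3+De_k^2\notag\\
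&\le\ip{3\pi_k-\xi_k}{c_k}+CR\|h_k\|^3+De_k^2 .\label{eq:euler}
\end{align}

The function $\psi(\mu)=\|\mu-\bar\lambda\|^2-\frac32\dist(\mu,\Lambda)^2$ has a Lipschitz gradient, and $\nabla\psi(\mu_k)=3\pi_k-\xi_k$. Define
\[
W_k=\frac12\ip{(I-\tau H)h_k}{h_k}+\frac1\gamma\psi(\mu_{k+1}).
\]
By \eqref{eq:speed}, the bound $1-\omega_k\le\rho^2\|c_k\|^2$, and \eqref{eq:euler},
\begin{align*}
W_k-W_{k-1}&=-\tau\ip{(I-\tau H)g_k}{h_k}+\tau\ip{3\pi_k-\xi_k}{c_k}+O(e_k^2)\\
&\ge-C\tau R\|h_k\|^3-De_k^2 .
\end{align*}
Since $W_j\to0$, summation and \eqref{eq:tail} give
\[
W_k\le CR\nu_k\,\tau\sum_{j>k}\|h_j\|^2+DT_k\le\frac{CR^2}{\sqrt\gamma}\nu_k^2+DT_k .
\]
On the other hand, \eqref{eq:dist} and \eqref{eq:speed} give $\dist(\mu_{k+1},\Lambda)\le CR\|h_k\|+De_k$. Hence
\[
W_k\ge\Big(\frac12-C\tau R-\frac{CR^2}\gamma\Big)\|h_k\|^2+\frac1\gamma\|\xi_{k+1}\|^2-De_k^2 .
\]
Now $R^2/\sqrt\gamma=\rho^{-5/16}$, and $C$ does not depend on $\rho$. So for large $\rho$ the two bounds imply
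\[
\frac14\Big(\|h_k\|^2+\frac1\gamma\|\xi_{k+1}\|^2\Big)\le\frac18\nu_k^2+DT_k .
\]
The right side is nonincreasing in $k$. Taking the supremum over all later indices gives $\frac14\nu_k^2\le\frac18\nu_k^2+DT_k$.
\end{proof}

\begin{theorem}\label{thm:local}
Let A1 and A2 hold, and let $x^*$ have at least one multiplier that satisfies the SOSC. There are $\varepsilon_2,\rho_0>0$ such that, for every $\rho\ge\rho_0$ and every starting point satisfying \eqref{eq:start}, the sequence $(x_k,\lambda_k,\mu_k)$ of Algorithm~\ref{alg} converges R-linearly to $(x^*,\bar\lambda,\bar\lambda)$, where $(x^*,\bar\lambda)$ is a KKT pair.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:capture} gives convergence. Lemmas~\ref{lem:fast} and \ref{lem:conserve} give $T_k\le De_k^2+D\nu_kT_k$. Since $\nu_k\to0$, there is $D>1$ with
\[
T_k\le De_k^2=D(T_k-T_{k+1})
\]
for all large $k$. Thus $T_k$ decays geometrically, and so does $\nu_k$ by Lemma~\ref{lem:conserve}. Finally, $\lambda_k=\mu_k+\rho c_k$.
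\end{proof}

Every $\mu_0$ satisfies the last condition in \eqref{eq:start} for large $\rho$. We now remove the conditions on $x_0$.

A feasible point $x$ is an \emph{approximate KKT point} \cite{ahm} if there are $x^j\to x$ in $X$ and $\lambda^j\in\R^m$ with $\res(x^j,\lambda^j)\to0$. These points form a compact set $\mathcal A$. We say that the LICQ holds at $x$ if $\Pj_{F(x)}\nabla c(x)$ is injective. This is the case when the gradients of $c$ and of the active constraints of $X$ are linearly independent. The \emph{exceptional set} $\mathcal B$ consists of
\begin{itemize}
\setlength\itemsep{0pt}
\item the points $x\in X$ with $c(x)\ne0$ and $0\in\nabla c(x)c(x)+\N_X(x)$, and
\item the points of $\mathcal A\setminus\mathcal S$ at which the LICQ fails.
\end{itemize}

\begin{theorem}\label{thm:global}
Let A1 and A2 hold, and suppose that $\mathcal B=\emptyset$. For every $M>0$ there is $\rho_0$ such that, for all $\rho\ge\rho_0$, all $x_0\in X$ and all $\|\mu_0\|\le M$, Algorithm~\ref{alg} has the following properties.
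\begin{enumerate}[label=(\roman*)]
\setlength\itemsep{0pt}
\item The dual iterates are bounded, and $\sum_k\big(\res(x_k,\lambda_k)^2+\|c(x_k)\|^2\big)<\infty$. In particular, every limit point of $(x_k,\lambda_k)$ is a KKT pair.
\item Either $(x_k,\lambda_k)$ converges R-linearly and its primal limit lies in $\mathcal S$, or every primal limit point satisfies the LICQ and lies outside $\mathcal S$.
\end{enumerate}
If $\mathcal B\ne\emptyset$, the same holds for all runs that keep a distance of at least $\varepsilon>0$ from $\mathcal B$, with $\rho_0$ depending also on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $X'=\{x\in X:\dist(x,\mathcal B)\ge\varepsilon\}$, with $X'=X$ if $\mathcal B=\emptyset$. In this proof $C$ may depend on $M$ and $\varepsilon$.

\emph{Step 1: covering the stationary points.} The set $\mathcal S$ is globally subanalytic. By \eqref{eq:g1}, it consists of strict local minimizers of \eqref{eq:op}. If it were infinite, it would contain an arc along which $f$ is monotone, which is impossible. So $\mathcal S$ is finite, and one radius $\varepsilon_2$ serves all its points in Theorem~\ref{thm:local}. Let $U$ be the union of the open balls of radius $\varepsilon_2$ around them.

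The LICQ holds on the compact set $\mathcal A'=(\mathcal A\cap X')\setminus U$. For $a\in\mathcal A'$, consider the least-squares multiplier of Fletcher's type \cite{fl},
\[
\ell_a(x)=-\big(\Pj_{F(a)}\nabla c(x)\big)^+\Pj_{F(a)}\nabla f(x).
\]
It is smooth near $a$. By \eqref{eq:face}, $\|\lambda-\ell_a(x)\|\le C\res(x,\lambda)$ for all $\lambda$ and all $x\in X$ near $a$. A partition of unity gives an open set $U'\supseteq\mathcal A'$ and a smooth map $\ell:\R^n\to\R^m$ with
\begin{equation}\label{eq:ell}
\|\lambda-\ell(x)\|\le C\res(x,\lambda)\qquad(x\in U'\cap X,\ \lambda\in\R^m).
\end{equation}
Choose $M_1\ge M$ such that $\|\lambda\|\le M_1$ whenever $x\in U'\cap X$ and $\res(x,\lambda)\le1$. By compactness and the definition of $\mathcal A$, there is $\theta\in(0,1]$ such that, for any $\lambda$,
\[
x\in X',\quad\|c(x)\|\le\theta,\quad\res(x,\lambda)\le\theta\qquad\Longrightarrow\qquad x\in U\cup U'.
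\]

There is also $b\in(0,1]$ with
\[
\|c(x)\|^{2-b}\le C\dist\big(0,\nabla c(x)c(x)+\N_X(x)\big)\qquad(x\in X').
\]
Near the feasible set, this is the {\L}ojasiewicz inequality \cite[Theorem~3.1]{bdl} for $\frac12\|c\|^2$ plus the indicator of $X$. On the rest of $X'$, the distance on the right is positive and lower semicontinuous, and hence bounded away from zero. As long as $\|\mu_k\|\le M_1+1$, it follows that
\begin{equation}\label{eq:loj}
\rho\|c_k\|^{2-b}\le C\big(1+\res(x_k,\lambda_k)\big).
\end{equation}

\emph{Step 2: descent.} Consider the indices $k\ge1$ for which $\|\mu_j\|\le M_1+1$ for all $j\le k$. Call $k$ \emph{slow} if $\res(x_k,\lambda_k)\le\theta$, and \emph{fast} otherwise.

For slow $k$ and large $\rho$, \eqref{eq:loj} gives $\|c_k\|\le\theta$ and $\rho\|c_k\|^2\le\varepsilon_2$. If in addition $x_k\in U$, then Theorem~\ref{thm:local} applies from index $k$ on, and both assertions follow. Assume that this never happens. Then every slow $k$ has $x_k\in U'\setminus U$ and $\|\lambda_k\|\le M_1$.

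Define
\[
\Phi_k=E_k+\frac3\rho\|\mu_{k+1}-\ell(x_k)\|^2-\min_Xf+2 .
\]
Then $\Phi_0\le C\rho$. Since $L_\rho(x,\mu)\ge f(x)-\|\mu\|^2/(2\rho)$, we also have $\Phi_k\ge1$. Let $d_k=\mu_k-\ell(x_k)$, so that $\|d_k\|\le C$. Expanding both squares at $d_k$ and using \eqref{eq:descent} gives
\[
\frac{\Phi_k-\Phi_{k-1}}\tau\le-\frac14s_k^2+4p_k+\frac{6\gamma\omega_k}\rho\ip{d_k}{c_k}+\frac C\rho s_k\|d_k\| .
\]
If $k$ is fast, then $s_k\ge1/C$, while the last three terms add up to at most $C(1+s_k)/\rho$. If $k$ is slow, then $\rho\|c_k\|\le2M_1+1$, so $\omega_k\ge1/C$. Also $\|d_k+\rho c_k\|\le Cs_k$ by \eqref{eq:ell}. The right side is then at most
\[
-\tfrac14s_k^2-2p_k+Cs_k\|c_k\|+Cs_k^2/\rho\le-\tfrac14s_k^2-p_k+Cs_k^2/\gamma .
\]
In both cases, for large $\rho$,
\begin{equation}\label{eq:Phi}
\Phi_k\le\Phi_{k-1}-\tau\big(\tfrac18s_k^2+p_k\big).
\end{equation}

\emph{Step 3: the dual bound.} For fast $k$, \eqref{eq:loj} gives
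\[
\Phi_k\le C(1+\rho\|c_k\|^2)\le C(1+s_k)\le Cs_k^2.
\]
Hence $(1+\tau/C)\Phi_k\le\Phi_{k-1}$, and there are at most $C\tau^{-1}\log\rho$ fast indices. By \eqref{eq:speed}, these indices and $k=0$ together move $\mu$ by at most $C\rho^{-1/8}\log\rho\le1$. At a slow index, $\mu_{k+1}$ is a convex combination of $\mu_k$ and $\lambda_k$, so $\max\{\|\mu_k\|,M_1\}$ does not increase. By induction, $\|\mu_k\|\le M_1+1$ for all $k$.

Thus \eqref{eq:Phi} holds for all $k\ge1$, and summing it proves (i). All large $k$ are slow, so all primal limit points lie in $\mathcal A'$. This proves (ii).
\end{proof}

Our last result identifies the dual limit. Stable manifold arguments show that first-order methods avoid strict saddles \cite{lee}. They do not exclude a critical multiplier at which the reduced Hessian is positive semidefinite, because the linearized iteration need not have an expanding direction there. The linear rate in Theorem~\ref{thm:local} closes this gap.

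\begin{theorem}\label{thm:generic}
Let A1 and A2 hold, let $x^*\in\mathcal S$ be an interior point of $X$, and let $\rho$ be large. For Lebesgue almost every $(x_0,\mu_0)$ satisfying \eqref{eq:start}, the limit $\bar\lambda$ satisfies the SOSC. In particular, it is not critical. Outside a null set of starting points, the same holds for the runs of Theorem~\ref{thm:global} that converge to $x^*$ without touching the boundary of $X$.
\end{theorem}

\begin{proof}
Runs satisfying \eqref{eq:start} stay in the interior of $X$, by Lemma~\ref{lem:capture} and \eqref{eq:face}. So every run in question converges R-linearly, and $z_k=(x_k,\mu_k)$ satisfies $z_{k+1}=\Gamma(z_k)$, where
\[
\Gamma(x,\mu)=\Big(x-\tau\nabla_xL_\rho(x,\mu),\ \mu+\frac{\tau\gamma\,c(x)}{1+\rho^2\|c(x)\|^2}\Big)
\]
is analytic on $\operatorname{int}X\times\R^m$. Each $z^\lambda=(x^*,\lambda)$ with $\lambda\in\Lambda$ is a fixed point. With $H_\lambda=\nabla^2_{xx}L(x^*,\lambda)$,
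\[
\Gamma'(z^\lambda)=I-\tau\begin{pmatrix}H_\lambda+\rho J^\top J&J^\top\\-\gamma J&0\end{pmatrix}.
\]
Since $\|J\|^2\le\kappa-1$, the Schur complement $I-\tau H_{\lambda^*}-\tau\rho J^\top J+\tau^2\gamma J^\top J$ is positive definite for large $\rho$. So the analytic function $\det\Gamma'$ vanishes only on a null set, and preimages of null sets under $\Gamma$ are null.

Fix $\lambda^0\in\Lambda$ violating the SOSC, and let $A=\Gamma'(z^{\lambda^0})$. Let $Y^s$ and $Y^u$ be the spectral subspaces of $A$ for eigenvalues of modulus $<1$ and $\ge1$, with spectral projections $\Pi^s$ and $\Pi^u$. We claim that
\begin{equation}\label{eq:dim}
\dim Y^s+\dim\Lambda<n+m .
\end{equation}
The space $Y^u$ contains $\{0\}\times\ker J^\top$, which has dimension $\dim\Lambda$. It suffices to find an eigenvector $(d,\xi)\in Y^u$ with $d\ne0$.

If $H_{\lambda^0}$ is positive semidefinite on $\ker J$, it is singular there. Then $H_{\lambda^0}d+J^\top\xi=0$ for some nonzero $d\in\ker J$ and some $\xi$, and $(d,\xi)$ has eigenvalue $1$. Otherwise, the least eigenvalue of $H_{\lambda^0}+tI+(\rho+\gamma/t)J^\top J$ is negative for small $t>0$ and positive for large $t$. For some $t>0$ this matrix has a null vector $d\neq0$, and $(d,\gamma Jd/t)$ has eigenvalue $1+\tau t$. This proves \eqref{eq:dim}.

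Fix $a\in(0,1)$, and choose $b\in(a,1)$ above the spectral radius of $A$ on $Y^s$. For small $\eta>0$, let $\Sigma$ be the set of $z_0$ for which there is $\lambda\in\Lambda$ with $\|\lambda-\lambda^0\|\le\eta$ and $\|z_k-z^\lambda\|\le\eta a^k$ for all $k$. Take two such orbits $z_k,z_k'$, with multipliers $\lambda,\lambda'$, and put $\zeta_k=(z_k-z^\lambda)-(z'_k-z^{\lambda'})$. Smoothness of $\Gamma$ gives
\[
\zeta_{k+1}=A\zeta_k+Q_k,\qquad\|Q_k\|\le D\big(\eta\|\zeta_k\|+a^k\|\lambda-\lambda'\|\big),
\]
where $D$ does not depend on $\eta$ or on the orbits. Since $\zeta_k=O(a^k)$, variation of constants yields
\[
\zeta_k=A^k\Pi^s\zeta_0+\sum_{j<k}A^{k-1-j}\Pi^sQ_j-\sum_{j\ge k}(A|_{Y^u})^{k-1-j}\Pi^uQ_j .
\]
The finite number $S=\sup_kb^{-k}\|\zeta_k\|$ therefore satisfies $S\le D(\|\Pi^s\zeta_0\|+\eta S+\|\lambda-\lambda'\|)$. For small $\eta$, it follows that $z_0\in\Sigma$ is a Lipschitz function of $(\Pi^s(z_0-z^\lambda),\lambda)\in Y^s\times\Lambda$. By \eqref{eq:dim}, $\Sigma$ is null.

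For each rational $a\in(0,1)$, countably many of the balls $\|\lambda-\lambda^0\|<\eta$ cover the multipliers that violate the SOSC. A run converging R-linearly to such a multiplier has an iterate in one of the corresponding sets $\Sigma$. Its starting point thus lies in a countable union of null sets $\Gamma^{-k}(\Sigma)$.
\end{proof}

\begin{remark}
The stabilized SQP method converges superlinearly near any pair satisfying the SOSC, without a CQ \cite{fs10}. Almost every run covered by Theorem~\ref{thm:generic} enters such a region after finitely many steps.
\end{remark}

\section{Examples}\label{sec:ex}

We first apply the theory to two test problems from \cite{kim}. The remaining examples explain our choice of hypotheses and parameters. All claims are verified by hand.

\begin{example}[No CQ holds]
In the coordinates $(u,w)=(x_1-1,x_2)$, Example~1 of \cite{kim} reads
\[
f=w^2-u^2,\qquad c=(u^2+w^2+2u,\ u^2+w^2-2u),
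\]
over a box with the origin in its interior. The feasible set is the origin, whereas the linearized cone is a line. So even the Guignard CQ fails. The multipliers are the points $(t,t)$, $t\in\R$. They satisfy the SOSC exactly when $t>-1/2$, and $t=-1/2$ is critical. The function $\|c\|^2=2(u^2+w^2)^2+8u^2$ is convex, so $\mathcal B=\emptyset$. By Theorem~\ref{thm:global}, for any $\mu_0$ and large $\rho$, the method converges linearly from every $x_0\in X$.

The same conclusion holds for Example~2 of \cite{kim} once its domain is cut down to a large box. Both constraints there are quadratic forms in $h=x-(0,0,8)$, and the second is $\frac12\|h\|^2$. Hence $-h$ is a descent direction for $\|c\|^2$ at every infeasible point. Every $\lambda\in\R^2$ is a multiplier, and the SOSC holds when the second component is large.
\end{example}

\begin{example}[Summable dual steps fail]\label{ex:kim}
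Run the original method of \cite{kim} from $\mu_0=0$, with any parameters, on
\[
\min\ ax\quad\text{s.\,t.}\quad x=0,\quad x\in[-1,1],\qquad\text{where } a>\frac{\delta_0}{2(1-r)} .
\]
All assumptions of \cite[Theorem~2]{kim} hold, and the only KKT pair is $(0,-a)$. At a feasible limit point, $\lambda=\mu$. But $|\mu_k|\le\frac12\sum_j\delta_j<a$, so no limit point is a KKT pair. The faulty step in \cite{kim} is the inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ asserted in Remark~1 there.
\end{example}

\begin{example}[Existence of multipliers is not enough]\label{ex:nogo}
Let $f=-x^2$, $c=x^4$ and $X=[-1,1]$. Every real number is a multiplier at the only feasible point $0$, and none satisfies the SOSC. For any bounded sequence $\lambda_k$, however it is chosen, the step
\[
x_{k+1}=\Pj_X\big[x_k(1+2\tau-4\tau\lambda_kx_k^2)\big]
\]
increases $|x_k|$ whenever $x_k$ is small and nonzero. So $x_k$ cannot converge to $0$ unless it hits $0$ exactly.
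\end{example}

\begin{example}[Slow multipliers are trapped]\label{ex:slow}
Let $f=x^3/3$, $c=x^2/2$ and $X=[-1,1]$. Positive multipliers satisfy the SOSC, the multiplier $0$ is critical, and $\mathcal B=\emptyset$. Thus Algorithm~\ref{alg} converges linearly for large $\rho$.

Now take $\gamma\in(0,1/2]$ instead, with any $\rho,\tau>0$ such that $\tau(1+\rho/2)<1$. Start with $0<x_0\le-2\mu_0$, and set $a_k=-\mu_k-x_k/2$. If $x_k>0$ and $a_k\ge0$, then
\begin{gather*}
x_{k+1}=\min\big\{1,\ x_k\big(1-\tau(x_k+\mu_k+\rho x_k^2/2)\big)\big\}>0,\\
a_{k+1}\ge\Big(1-\frac{\tau x_k}2\Big)a_k+\frac{\tau x_k^2}4(1-2\gamma)\ge0 .
\end{gather*}
So $\mu_k$ increases and stays negative. This forces $\sum_kx_k^2<\infty$. The limit of $\mu_k$ is $0$, since otherwise $x_k$ would eventually increase. Hence $x_{k+1}/x_k\to1$. A set of starting points with nonempty interior is therefore attracted to the critical multiplier at a sublinear rate, no matter how large $\rho$ is.
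\end{example}

\section{Conclusions}

With a constant dual step size, Kim's single-loop method solves degenerate problems under a second-order condition on one unknown multiplier. Its dual iterates stay bounded without projection or resetting. Near such a solution it converges linearly from any initial multiplier, and at interior solutions it almost always avoids the critical multipliers.

Our penalty threshold is not explicit, and the linear rate may depend on the run. Quantifying both, and replacing the polytope $X$ by curved sets such as the semidefinite cone, are left open.

\end{document}
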